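# With Abundant Locations, Designed Local Altruism Keeps Every Stable State of a Pandemic Game Within a Logarithmic Factor of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people trade infection risk against isolation, social cost is nonconvex, and altruists who follow its gradient can settle in arbitrarily bad stable states. Brown et al. proved this for a pandemic location game and suggested that central coordination may be necessary. We quantify what can be achieved without it. We allow $K$ types of individuals and any number of regions. Each region has sufficiently many identical locations, with an arbitrary nondecreasing, lower semicontinuous cost that includes a positive fixed cost. A state is stable if no sufficiently small group, possibly of mixed types and entering at most one vacant location, can lower the perceived social cost. First, we design a rule that values each location using only its own cost function and the share of each type living there. Under this rule stable states exist, and all cost at most $e^2(3+\ln K)$ times the optimum. If $K\ge2$ and some optimum places at most a fraction $\alpha$ of each type at any location, tuning the rule gives the factor $1+O(\sqrt{\alpha\ln K}+\alpha\ln K)$. Second, no local valuation rule improves this order when $K$ is large and $1/\alpha$ is an integer at most $K^{1/4}$. In the original game, our rule has price of anarchy at most $27/4$ for all parameter values.

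## I. Introduction

A society facing an epidemic must decide how finely to divide itself. Large communities spread disease, while small ones are lonely and expensive to sustain. Brown, Collins, Hill, Barboza, and Hines [1] studied this tradeoff in a nonatomic game with identical people and unlimited identical locations. For selfish individuals they bounded the price of anarchy by $3/C+R_0$, where $C$ measures the cost of isolation and $R_0$ is the reproduction number. For altruists who respond to marginal social cost, they found that it is infinite.

These results concern two particular behaviors. They leave open the question behind their conclusion: can *any* locally informed behavior guarantee a good outcome, or is a coordinator needed? The question is hardest when people and places differ, because then no location can work out the optimum from its own data.

We answer it, up to constant factors, for populations that minimize a sum of locally determined valuations. Our model has $K$ types of people and arbitrary nondecreasing, lower semicontinuous location costs with a positive fixed part. As in [1], locations are abundant, they do not infect one another, and stability means resistance to small groups. Our groups may mix types, and vacant locations are tested one at a time.

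We design a rule that values a location by comparing its residents with a *blueprint*, a community that it could grow into. The rule removes both failures identified in [1]:

1. A location that is too empty for its blueprint is unstable, which limits isolation.
2. A location that exceeds its blueprint loses residents to a vacant one, which limits crowding.

Every stable state is then within a factor $e^2(3+\ln K)$ of optimal. For comparison, unless P = NP, no polynomial-time central planner guarantees $(1-\varepsilon)\ln K$ in these games. If optimal communities hold at most a fraction $\alpha$ of each type and $K\ge2$, the factor becomes $1+O(\sqrt{\alpha\ln K}+\alpha\ln K)$. The loss therefore vanishes once each type fills many more than $\ln K$ locations. For large $K$ and integer $1/\alpha\le K^{1/4}$, we prove a lower bound of the same order for every local valuation rule, with no complexity assumption.

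Earlier positive results use other assumptions. Marginal-cost prices suffice when social cost is convex [2]. Without convexity, the optimum can be selected through long-run noise [3] or forward-looking expectations [4]. Gairing, Vetta, and Zhao [5] improve all equilibria of a one-type neighborhood game by investments chosen with knowledge of the whole instance. With $n$ atomic players, local budget-balanced cost sharing has price of anarchy $n$ for fixed costs, and an unbounded one for general nondecreasing costs [6], [7].

The closest results are logarithmic bounds for strong equilibria of cost-sharing games [8] and for the set cover local search of Gupta, Lee, and Li [9], which also optimizes a surrogate objective. Both let an entire community move in one step. Our groups have arbitrarily small mass, so we must also exclude states with many partly filled locations. A planner would do this by randomized rounding, whose classical rate for covering programs is the one above (see [10]). Here stability does that work. To our knowledge, this is the first local rule with such a guarantee for general nondecreasing costs.

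Several ingredients have precedents. The final step of the upper bound is dual fitting [11]. Stability has been used to discard bad mixed equilibria [12], and second-order conditions have been used to bound the nonzero coordinates of local minimizers from below [13]. The lower bound combines the sampling argument of [14] with random complementary sets, as used in [15].

## II. Model

### A. Epidemic Model with Many Types

Type $k\in[K]:=\{1,\dots,K\}$ has mass $m_k>0$. The *composition* of a location is a vector $u\in[0,1]^K$, where $u_k$ is the fraction of all type-$k$ individuals who live there. Their density is $d_k=m_ku_k$. The local epidemic follows

$$\dot S_k=-S_k\sum_l\beta_{kl}I_l,\qquad \dot I_k=-\dot S_k-\gamma_kI_k,\qquad \dot R_k=\gamma_kI_k,$$

with $\beta_{kl}\ge0$ and $\gamma_k>0$. Initially a fraction $\eta_k\in(0,1]$ of type $k$ is infected and the rest are susceptible. Integrating $\dot S_k/S_k$ shows that the eventual infection probabilities satisfy

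$$\pi_k=1-(1-\eta_k)\exp\Big(-\sum_l\beta_{kl}d_l\pi_l/\gamma_l\Big).\tag{1}$$

A vacant location costs nothing, and an inhabited one costs

$$c(u)=C+\sum_k d_k(v_k\pi_k+r_k).\tag{2}$$

Here $C>0$ is the total isolation cost and $v_k\ge0$ is the harm of infection. The residence cost $r_k\in[0,\infty]$ is infinite if type $k$ cannot live there, with $0\cdot\infty=0$. The cost in [1] is the case $K=1$, $m_1=v_1=1$, $r_1=0$.

We use only the following properties. Call $c:[0,1]^K\to[0,\infty]$ *admissible* if it is coordinatewise nondecreasing and lower semicontinuous, $c(0)=0$, and $\inf_{u\ne0}c(u)>0$.

The cost (2) is admissible. To see this, write (1) as $\pi=T(\pi)$. The map $T$ is nondecreasing and concave, with $T(0)=\eta$. If two fixed points had $\tau:=\min_k\pi_k/\pi'_k<1$, then $\pi\ge T(\tau\pi')\ge\tau\pi'+(1-\tau)\eta$, a contradiction. So the fixed point is unique, and by compactness it is continuous in $d$. Iterating $T$ from $0$ shows that it is nondecreasing in $d$.

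### B. Nonatomic Game and Local Rules

A *location game* $G$ has finitely many regions. Each region consists of $M$ locations with a common admissible cost. We write $c_i$ for the cost of location $i$, and $C>0$ for a common lower bound on the costs of inhabited locations.

An *allocation* $x$ gives each location a composition $x_i$, with $\sum_ix_{ik}=1$ for every $k$. Let $N(x)=\{i:x_i\ne0\}$. The social cost and its optimum are

$$J(x)=\sum_ic_i(x_i),\qquad J^*=\min_xJ(x),$$

and we assume $J^*<\infty$. The game has *scale* $\alpha\in(0,1]$ if some optimal allocation has all entries at most $\alpha$. Every game has scale $1$.

A *local rule* assigns to each admissible cost $c$ a lower semicontinuous *valuation* $\varphi_c:[0,1]^K\to(-\infty,\infty]$ with $\varphi_c(0)=0$. It may depend on $K$, $M$, and $\alpha$, but not on which other regions exist. Individuals act altruistically toward the perceived social cost

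$$\Phi(x)=\sum_i\varphi_{c_i}(x_i).$$

Where the derivative exists, a type-$k$ resident thus experiences the cost $m_k^{-1}\partial_k\varphi_{c_i}(x_i)$. Evaluating a move requires information only about the locations being left and entered. Ordinary altruism is the rule $\varphi_c=c$.

**Definition 1.** An allocation $x$ with $\Phi(x)<\infty$ is *stable* if, for every location $j$, it is a local minimizer of $\Phi$ among the allocations $x'$ with $N(x')\subseteq N(x)\cup\{j\}$.

This parallels the evolutionarily stable states of [1], with ties allowed. Small perturbations among inhabited locations must not pay, and each vacant location is tested separately. The finely divided altruistic states of [1] are stable in this sense for $\varphi_c=c$.

Every local minimizer of $\Phi$ with finite value is stable. By lower semicontinuity, this includes every finite-valued state that attracts its neighbors under a dynamic that never increases $\Phi$.

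For a given rule, the price of anarchy is

$$\mathrm{PoA}(G)=\sup_{x\text{ stable}}J(x)/J^*.$$

We set it to $\infty$ if there is no stable state.

## III. Our Contributions

Theorem III.7 gives a local rule such that, in every location game with $M$ sufficiently large,

$$\mathrm{PoA}(G)\le e^2(3+\ln K).$$

Together with Theorem III.9, it shows that the best guarantee of a local rule on games of scale $\alpha$ with abundant locations is

$$1+\Theta\big(\sqrt{\alpha\ln K}+\alpha\ln K\big),$$

for large $K$ and integer $1/\alpha\le K^{1/4}$. We first build the rule, then describe its stable states, and finish with the theorems.

### A. The Blueprint Rule and a Basic Lemma

Fix a real parameter $p\ge2$ and an admissible cost $c$. A *blueprint* is a composition $a\ne0$ with $c(a)<\infty$. Put

$$\alpha_a=\max_ka_k,\qquad b_a=\frac{\alpha_a}{1+p\alpha_a}.$$

The *occupancy* of a composition $u$ relative to $a$ is

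$$s_a(u)=(1+p\alpha_a)\Big(\sum_k(u_k/a_k)^p\Big)^{1/p},\tag{3}$$

where $0/0=0$, and $u_k/0=\infty$ for $u_k>0$. Define $\psi_a$ by $\psi_a(0)=0$, $\psi_a(\infty)=\infty$, and

$$\psi_a'(s)=\begin{cases}\left(\dfrac{1-b_as}{1-b_a}\right)^{p},&0\le s\le1,\\[2mm] s^{p-1},&s\ge1.\end{cases}\tag{4}$$

The *blueprint rule* sets $\varphi_c(0)=0$ and, for $u\ne0$,

$$\varphi_c(u)=\inf_aF_a(u),\qquad F_a(u):=c(a)\,\psi_a(s_a(u)).\tag{5}$$

As a location fills, its perceived marginal cost starts at a finite level, falls until occupancy $1$, and then rises. The finite start lets small groups found new locations. The fall will turn out to be steep enough to destabilize underfilled ones.

Since $\psi_a'\ge1$, we have $\psi_a(s)\ge s$. The initial slope satisfies

$$\theta_a:=\psi_a'(0)=(1-b_a)^{-p}\le\min\{e,\;1+p\alpha_a\}.\tag{6}$$

The first bound follows from $b_a\le1/(p+1)$, and the second from $(1-b_a)^p\ge1-pb_a$.

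**Lemma III.1.** *The blueprint rule has the following properties.*

1. *The valuation $\varphi_c$ is lower semicontinuous. The infimum in (5) is attained whenever it is finite.*
2. *There is $\delta>0$ such that $C\le\varphi_c(u)<\infty$ implies $\sum_ku_k\ge\delta$.*
3. *Let $u\ne0$ and $s=s_a(u)<\infty$, and define*
$$P=c(a)\,s\,\psi_a'(s),\qquad w_k=\frac{(u_k/a_k)^p}{\sum_l(u_l/a_l)^p}.$$
*Then $u_k\,\partial_kF_a(u)=Pw_k$ whenever $u_k>0$. Moreover, if $u'_k=\xi_ku_k$ with all $\xi_k>0$, then*
$$F_a(u')-F_a(u)\le\frac Pp\sum_kw_k(\xi_k^p-1).\tag{7}$$

*Proof.* For item 1, suppose $u^n\to u\ne0$ and $F_{a^n}(u^n)\to L<\infty$. Pass to a subsequence with $a^n\to a$. Since $F_{a^n}(u^n)\ge Cu^n_k/a^n_k$, we have $a_k>0$ whenever $u_k>0$. Hence $a\ne0$ and $\liminf s_{a^n}(u^n)\ge s_a(u)>0$. Also $\liminf c(a^n)\ge c(a)$. The function $\psi_a(s)$ is jointly continuous and is increasing in $s$, so $a$ is a blueprint with $F_a(u)\le L$. This proves lower semicontinuity at $u$, and the choice $u^n=u$ proves attainment. At $0$, lower semicontinuity follows from $\varphi_c\ge0$.

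For item 2, fix one blueprint for each subset of $[K]$ that is the support of some blueprint. If $\varphi_c(u)<\infty$, then one of these finitely many blueprints has support containing that of $u$. For each of them, $F_a(u)\to0$ as $u\to0$ within its support. So every sufficiently small $u$ with finite valuation has $\varphi_c(u)<C$.

For item 3, the derivative formula is the chain rule. At $\sigma=s^p$, the function $\sigma\mapsto\psi_a(\sigma^{1/p})$ has derivative $\psi_a'(s)/(ps^{p-1})$. By (4) this is nonincreasing, so the function is concave. Since $s_a(u')^p=s^p\sum_kw_k\xi_k^p$, its tangent-line bound gives (7). ∎

We take one $\delta$ that works for all regions and set $M_0=K/\delta$. This number depends on $p$ and the cost functions, but not on $M$.

### B. Characterizing Stable States

Throughout this subsection, $x$ is stable under the blueprint rule. For each $i\in N(x)$, fix a blueprint $a_i$ attaining (5) at $x_i$. Write $F_i$, $s_i$, $P_i$, and $w_{ik}$ for the corresponding objects of Lemma III.1.

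We have $\varphi_{c_i}\le F_i$, with equality at $x_i$. Therefore a perturbation that lowers the perceived cost with the blueprints held fixed also lowers $\Phi$.

**Lemma III.2.** *There are numbers $\lambda_k>0$ such that*

$$\lambda_kx_{ik}=P_iw_{ik}\qquad\text{for all }i\in N(x),\ k\in[K].\tag{8}$$

*If a region with cost $c$ has a vacant location, then each of its blueprints $a$ and each composition $z$ satisfy*

$$\lambda\cdot z\le c(a)\,\theta_a\,s_a(z).\tag{9}$$

*Proof.* If type $k$ is present at two locations, a small amount of it can move in either direction. Stability therefore makes $\partial_kF_i(x_i)$ the same at all locations where $k$ is present. Call this value $\lambda_k$. Lemma III.1 gives (8) when $x_{ik}>0$, and otherwise both sides vanish.

For (9), we may assume $s_a(z)<\infty$. Put $tz$ at the vacant location and replace every other $x_{ik}$ by $(1-tz_k)x_{ik}$. For small $t>0$ this is an allocation, and $\Phi$ changes by at most

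$$t\,c(a)\theta_as_a(z)-t\sum_k\lambda_kz_k+o(t).$$

Stability requires the coefficient of $t$ to be nonnegative. ∎

The next proposition is the central step. It rules out excessive isolation, whatever the costs at other locations may be.

**Proposition III.3.** *Every $j\in N(x)$ has $s_j\ge1$. Consequently $|N(x)|\le M_0$.*

*Proof.* Suppose $s_j<1$, and let $\tau=b_{a_j}s_j\in(0,1)$. By (3),

$$x_{jk}\le\frac{a_{jk}\,s_j}{1+p\alpha_{a_j}}\le\tau\qquad\text{for all }k.$$

Let $Y$ be the random variable obtained by drawing $k$ with probability $w_{jk}$ and returning $x_{jk}$. Its mean $\mu$ satisfies $\mu\le\tau$.

Let location $j$ recruit proportionally from all other locations:

$$x_{jk}(t)=x_{jk}\big(1+t(1-x_{jk})\big),\qquad x_{ik}(t)=x_{ik}(1-tx_{jk})\quad(i\ne j).$$

Since $\sum_{i\ne j}x_{ik}=1-x_{jk}$, this is an allocation for small $|t|$, and it inhabits the same locations.

First consider the locations other than $j$. By (7) and (8), the total change in their values $F_i$ is at most

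$$\frac1p\sum_k\lambda_k(1-x_{jk})\big((1-tx_{jk})^p-1\big).$$

Expanding in $t$ and using $\lambda_kx_{jk}=P_jw_{jk}$, this equals

$$P_j\Big[-t(1-\mu)+\frac{t^2}2(p-1)\big(\mu-\mathbb EY^2\big)\Big]+O(t^3).\tag{10}$$

At $j$, the new occupancy is

$$s_j\Big(\mathbb E\big(1+t(1-Y)\big)^p\Big)^{1/p}=s_j\Big[1+t(1-\mu)+\frac{t^2}2(p-1)\operatorname{Var}Y\Big]+O(t^3).$$

Because $s_j<1$, the first branch of (4) applies and gives $s_j\psi_{a_j}''(s_j)/\psi_{a_j}'(s_j)=-p\tau/(1-\tau)$. Hence $F_j$ changes by

$$P_j\Big[t(1-\mu)+\frac{t^2}2\Big((p-1)\operatorname{Var}Y-\frac{p\tau(1-\mu)^2}{1-\tau}\Big)\Big]+O(t^3).\tag{11}$$

Adding (10) and (11) cancels the linear terms and the terms in $\mathbb EY^2$:

$$\Phi(x(t))-\Phi(x)\le\frac{t^2}2P_j(1-\mu)\Big[(p-1)\mu-p\tau\,\frac{1-\mu}{1-\tau}\Big]+O(t^3).$$

Since $\mu\le\tau<1$, the bracket is at most $(p-1)\tau-p\tau=-\tau<0$. This contradicts stability.

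It follows that $\varphi_{c_j}(x_j)\ge c_j(a_j)s_j\ge C$ at every inhabited location. Lemma III.1 then gives $\sum_kx_{jk}\ge\delta$. The entries of $x$ sum to $K$, so $|N(x)|\le K/\delta$. ∎

Vacant locations now rule out excessive crowding.

**Proposition III.4.** *If $M>M_0$, then every region has a vacant location, and every $i\in N(x)$ satisfies $x_i\le a_i$ and $c_i(x_i)\le P_i$.*

*Proof.* Vacancies exist by Proposition III.3. Apply (9) in the region of $i$, with $a=a_i$ and $z=x_i$. By (8) and $s_i\ge1$, the left side is $P_i=c_i(a_i)s_i^p$. Thus $s_i^{p-1}\le\theta_{a_i}$. Using $p\ge2$ and (6),

$$s_i\le s_i^{p-1}\le1+p\alpha_{a_i}.$$

By (3), $\sum_k(x_{ik}/a_{ik})^p\le1$, so $x_i\le a_i$. Monotonicity now gives $c_i(x_i)\le c_i(a_i)\le P_i$. ∎

### C. Obstacles for Other Rules

For $S\subseteq[K]$ and an integer $q\ge1$, define the admissible cost

$$c_S(u)=\begin{cases}0,&u=0,\\1,&0\ne u\le\mathbf 1_S/q,\\\infty,&\text{otherwise.}\end{cases}$$

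Let $G(\mathcal A)$ be the game with one such region for each set in a family $\mathcal A$. If $\mathcal A$ covers $[K]$ and $M\ge q$, this is a location game of scale $1/q$. For $q=1$ it is an instance of (2) with harmless infection and restricted access. Larger $q$ adds occupancy limits.

The blueprint rule uses demographic information. Our first observation is that some such information is necessary, since no fixed function of total density guarantees a factor below $K$.

**Proposition III.5.** *Let $q=1$ and $M\ge K$. Let $g:[0,\infty)\to\mathbb R$ be lower semicontinuous with $g(0)=0$. Suppose each location values compositions of finite cost at $g(\sum_km_ku_k)$, and all others at $\infty$. Then for some masses $m_k$ and some $\mathcal A$, the game $G(\mathcal A)$ has price of anarchy at least $K$.*

*Proof.* Suppose first that $g$ is concave. Take all $m_k=1$ and $\mathcal A=\{\{1\},\dots,\{K\},[K]\}$. Place each type at one location of its own region, for a cost of $K$. A small deviation with finite perceived cost moves amounts $t_k$ to one vacant location. Since $g(t)\ge tg(1)$ on $[0,1]$,

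$$g\Big(\sum_kt_k\Big)+\sum_kg(1-t_k)\ge Kg(1).$$

So the state is stable.

If $g$ is not concave, it lies strictly below one of its chords somewhere. The difference between $g$ and that chord attains its minimum at an interior point $d>0$. Hence an affine function touches $g$ from below near $d$. Take $\mathcal A=\{[K]\}$ and $m_k=Md/K$. The uniform allocation has density $d$ at all $M$ locations. It is stable because total density is conserved, and it costs $M\ge K$.

In both cases $J^*=1$. ∎

To treat all local rules, we need regions that fit together badly. For large $K$, put

$$\ell=\Big\lfloor\frac{\ln K}5\Big\rfloor-1,\qquad\rho=\max\Big\{\frac{\ell}{2q},\;1+\frac14\sqrt{\frac\ell q}\Big\}.\tag{12}$$

**Lemma III.6.** *Let $S_1,\dots,S_K$ be independent uniformly random subsets of $[K]$. With probability $1-o(1)$ as $K\to\infty$, uniformly in $q\le K^{1/4}$ and in $M$, every allocation inhabiting only these regions costs at least $2q\rho$.*

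*Proof.* Let $n=\lceil2q\rho\rceil-1$, so that $2q\le n=O(K^{1/4})$. An allocation costing less than $2q\rho$ yields, after padding, a list of $n$ indices whose sets cover every type at least $q$ times. There are $K^n$ lists.

Fix a list in which index $j$ occurs $n_j$ times, and fix a type. We claim that this type is covered fewer than $q$ times with probability at least $K^{-1/2}$.

If $n\le\ell$, the type lies in none of the listed sets with probability at least $2^{-\ell}\ge K^{-1/2}$.

Suppose $n>\ell$. Then (12) and $n\ge 2q$ give

$$n-2q<\tfrac12\sqrt{q\ell}\le\sqrt{n\ell/8}.\tag{13}$$

The type is covered $\frac12(n-\sum_jn_j\epsilon_j)$ times, where the $\epsilon_j$ are independent uniform signs. Let $W=n/\ell>1$. Make each index with $n_j\ge W$ a group of its own. Pack the other listed indices greedily into groups of total weight in $[W,2W)$, leaving at most one lighter group. There are at most $\ell+1$ groups.

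For a group of weight $\omega=\sum n_j$, let $Z=\sum n_j\epsilon_j$ and $\sigma^2=\sum n_j^2$. Then $\sigma\ge\omega/\sqrt{2W}$. Indeed, $\sigma=\omega$ for a singleton, and otherwise $\sigma\ge\sqrt\omega$ and $\omega<2W$. Since $\mathbb EZ^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\Pr(Z^2\ge\sigma^2/4)\ge3/16$. By symmetry, $\Pr(Z\ge\sigma/2)\ge3/32$.

The groups are independent. So with probability at least $(3/32)^{\ell+1}\ge K^{-1/2}$,

$$\sum_jn_j\epsilon_j\ge\frac n{2\sqrt{2W}}=\sqrt{n\ell/8}.$$

By (13), this proves the claim.

Different types are independent. The probability that some list covers all of them $q$ times is therefore at most $K^n(1-K^{-1/2})^K\le\exp(n\ln K-\sqrt K)=o(1)$. ∎

### D. The Worst-Case Cost of Stable States

We can now prove the main theorems. Define

$$h(\alpha)=(1+p\alpha)\Big(1-\frac{\alpha}{1+p\alpha}\Big)^{-p}.$$

This function is increasing, and (6) gives $h(\alpha)\le(1+p\alpha)\min\{e,1+p\alpha\}$.

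**Theorem III.7.** *Let $p\ge2$, and let $G$ be a location game with $K$ types and $M>M_0$. Under the blueprint rule, stable states exist. Every stable state $x$ and every allocation $z$ satisfy*

$$J(x)\le K^{1/p}\sum_{i\in N(z)}h\big(\max_kz_{ik}\big)\,c_i(z_i).\tag{14}$$

*In particular:*

1. *With $p=2+\ln K$, we have $\mathrm{PoA}(G)\le e^2(3+\ln K)$.*
2. *If $K\ge2$, $G$ has scale $\alpha$, and $p=2+\max\{\ln K,\sqrt{(\ln K)/\alpha}\}$, then*
$$\mathrm{PoA}(G)\le1+O\big(\sqrt{\alpha\ln K}+\alpha\ln K\big),$$
*with an absolute implied constant.*

*Proof.* In an allocation of finite social cost, each inhabited location can use its own composition as a blueprint. So $\Phi$ is finite somewhere. It is lower semicontinuous on a compact set, hence has a minimizer, and a minimizer is stable.

Let $x$ be stable. Proposition III.4 and (8) give

$$J(x)\le\sum_{i\in N(x)}P_i=\sum_k\lambda_k=\sum_{i\in N(z)}\lambda\cdot z_i.$$

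We may assume $J(z)<\infty$. Every region has a vacancy in $x$, so (9) applies with both the blueprint and the composition equal to $z_i$. Since $s_{z_i}(z_i)\le(1+p\alpha_{z_i})K^{1/p}$, it yields

$$\lambda\cdot z_i\le K^{1/p}h(\alpha_{z_i})\,c_i(z_i).$$

Summing proves (14). Thus $\mathrm{PoA}(G)\le K^{1/p}h(\alpha)$ for games of scale $\alpha$.

For item 1, use $K^{1/p}\le e$ and $h(1)\le e(1+p)$.

For item 2, let $y=\alpha\ln K$. If $y\ge1$, then $p=2+\ln K$ and the bound is at most $e^2(3+y)\le4e^2y$. If $y<1$, then $K^{1/p}\le e^{\sqrt y}$ and $p\alpha=2\alpha+\sqrt y\le4\sqrt y$. The bound is then at most $e^{9\sqrt y}=1+O(\sqrt y)$. ∎

The theorem also holds with infinitely many locations per region, for allocations that inhabit finitely many of them. The proof of (14) is unchanged. For existence, Proposition III.3 shows that the minimum of $\Phi$ is the same for all finite $M>M_0$, so it is also the minimum for $M=\infty$. We use this convention for the game of [1].

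**Corollary III.8.** *With one type, any number of regions, and $M>M_0$, the blueprint rule with $p=2$ satisfies*

$$\mathrm{PoA}(G)\le\frac{(1+2\alpha)^3}{(1+\alpha)^2}\le\frac{27}4$$

*on games of scale $\alpha$. In the game $(R_0,\eta,C)$ of [1], its price of anarchy also tends to $1$ as $C\to0$ with $R_0$ and $\eta>0$ fixed.*

*Proof.* The displayed bound is $h(\alpha)\le h(1)$. For the limit, let $z$ be uniform on $n=\lceil C^{-1/2}\rceil$ locations. By (1), its infection probability tends to $\eta$. Also $Cn\to0$, so $J(z)\to\eta$. Since $J^*\ge\eta$ and $h(1/n)\to1$, the claim follows from (14). ∎

For $q=1$, the optimum of $G(\mathcal A)$ is the size of a smallest set cover. For every $\varepsilon>0$, approximating that size within $(1-\varepsilon)\ln K$ is NP-hard [16]. So unless P = NP, the worst-case guarantee in item 1 is within a factor $e^2+o(1)$ of that of any polynomial-time central planner.

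Our last theorem shows that local rules cannot improve the order of the bound, even with unlimited computation.

**Theorem III.9.** *There is an absolute constant $K_0$ such that the following holds. Let $K\ge K_0$, let $q\le K^{1/4}$ be a positive integer, and let $M\ge q$. For every local rule there is a game $G$ with $K$ types and scale $\alpha=1/q$ such that, with $\rho$ as in (12),*

$$\mathrm{PoA}(G)\ge\rho=1+\Omega\big(\sqrt{\alpha\ln K}+\alpha\ln K\big).$$

The idea is to hide two complementary regions among many random ones. Together they house everyone cheaply, but each alone looks like any other region.

*Proof.* Suppose that $\mathrm{PoA}(G(\mathcal B))<\rho$ for every family $\mathcal B$ covering $[K]$. Each such game then has a stable state. So $\Phi$ has a finite minimum, and its minimizers form a nonempty compact set.

Order all triples (subset, copy, type) once and for all, and view allocations as vectors with zeros at absent regions. Let $x(\mathcal B)$ be the lexicographically least minimizer. It is stable, so its social cost is finite. This choice is consistent:

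$$\text{if }\mathcal A\subseteq\mathcal B\text{ and }x(\mathcal B)\text{ inhabits only regions of }\mathcal A,\text{ then }x(\mathcal B)=x(\mathcal A).\tag{15}$$

Draw independent uniformly random subsets $S_1,\dots,S_K,T$ of $[K]$. Let $\mathcal A=\{S_1,\dots,S_K\}$ and $\mathcal B=\mathcal A\cup\{T\}$. Put $m=\lceil2\log_2K\rceil$, and let $E$ be the event that some $m$ of the draws cover $[K]$. This event is symmetric in the $K+1$ draws, and it fails with probability at most $K2^{-m}\le1/K$.

On $E$, the optimum of $G(\mathcal B)$ is at most $qm$, so $x(\mathcal B)$ inhabits at most $\rho qm$ locations. Call a draw *essential* if its region is inhabited in $x(\mathcal B)$ and its set differs from all the other draws. At most $\rho qm$ draws are essential. By symmetry,

$$\Pr(E\text{ holds and }T\text{ is essential})\le\frac{\rho qm}{K+1}=o(1).$$

By (15), with probability $1-o(1)$ the family $\mathcal A$ covers $[K]$ and $x(\mathcal A\cup\{T\})=x(\mathcal A)$. The complement $\bar T$ is also uniform and independent of $\mathcal A$, so the same holds for $\bar T$. For large $K$, we can therefore fix an outcome satisfying Lemma III.6 in which

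$$x:=x(\mathcal A)=x(\mathcal A\cup\{T\})=x(\mathcal A\cup\{\bar T\}).$$

Consider $G(\mathcal A\cup\{T,\bar T\})$. A deviation from $x$ that enters at most one vacant location stays within $\mathcal A\cup\{T\}$ or within $\mathcal A\cup\{\bar T\}$. Since $x$ minimizes $\Phi$ on both, it is stable. Lemma III.6 gives $J(x)\ge2q\rho$. However, $q$ locations in each of $T$ and $\bar T$ house everyone, so $J^*\le2q$. This contradicts our supposition.

Finally, let $y=\ell/q$. Treating $y\le4$ and $y\ge4$ separately gives $\rho\ge1+(\sqrt y+y)/12$, which has the stated order. ∎

## IV. Conclusion

The unbounded inefficiency of altruism in [1] can be removed by changing how individuals value their own locations. With abundant locations and admissible costs, a designed local valuation makes every stable state optimal up to a factor logarithmic in the number of types. The factor approaches $1$ as $\alpha\ln K\to0$ with $K\ge2$, and its order is the best possible in the range of Theorem III.9. The rule needs a census of the types and each location's own cost function, but no one has to compute an assignment.

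We have not bounded the time needed to reach a stable state, and the best leading constant remains open. The lower bound relies on testing vacant locations one at a time, whereas the upper bound also covers every stronger notion of stability. Transmission between locations would make the social cost nonseparable and is outside the present results.
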